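\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{float}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\tO}{\widetilde O}

\title{New lower bounds for the Shannon capacity of almost all odd~cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Shannon capacity of the $n$-cycle satisfies
\[
\Theta(C_n)\geq\frac n2-\frac1{2\log_2n-4-o(1)}
\]
as $n$ tends to infinity through all odd integers. The packings of Baumert et al.\ (1971) reach this strength for special lengths such as $n=2^k+1$, but for almost all $n$ they lose about $2\log_2\log_2n$ in the denominator. We remove this loss by coupling many blocks of coordinates along a network built from the binary digits of~$n$. The result is asymptotic and does not change the records for small cycles.
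\end{abstract}

\section{Introduction}

Write $\alpha$ for the independence number and $\boxtimes$ for the strong product. The \emph{Shannon capacity} of a graph $G$ is $\Theta(G)=\sup_d\alpha(G^{\boxtimes d})^{1/d}$~\cite{shannon}. Lov\'asz determined it for the pentagon~\cite{lovasz}, and it is unknown for all longer odd cycles. For odd $n$ we define $\Delta(n)>0$ by
\[
\Theta(C_n)=\frac n2-\frac1{2\Delta(n)},
\]
so that lower bounds on $\Delta$ are lower bounds on $\Theta$. Bohman's limit theorem~\cite{bohman} says that $\Delta(n)\to\infty$. Throughout, $\log$ has base~$2$.

For general odd $n$ the standard lower bound is
\begin{equation}\label{eq:classical}
\alpha(C_n^{\boxtimes d})\geq p_d(n):=2^{-d}\Bigl(n^d-\frac{n^d-s_d^{\,d}}{n-s_d}\Bigr),
\qquad s_d=(n-1)\bmod 2^d,\quad 2\leq2^d<n.
\end{equation}
It goes back to Baumert, McEliece, Rodemich, Rumsey, Stanley and Taylor~\cite{baumert}, and in this form it is the case $b=2$, $r=1$ of~\cite[Theorem~1.7]{group}. Let $\beta(n)=\max_dp_d(n)^{1/d}$. The inequality $\Theta(C_n)\geq\beta(n)$ gives $\Delta(n)\geq\log n-o(1)$ when $n-1$ is a power of two. For a typical $n$ it gives only about $\log n-\log\log n$.

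Recently Itty, Rosin, Carstensen and Reichman~\cite{itty}, Gao~\cite{gao}, Buys, Polak and Zuiddam~\cite{lean} and Tandon~\cite{tandon} improved the bounds for several small cycles. The table in~\cite{lean} already shows the loss away from $2^k+1$. The gap between $n/2$ and the lower bound is $0.128$ for $n=17$, by~\eqref{eq:classical}, and in that table it grows to $0.143$, $0.158$ and $0.172$ for $n=19,21,23$. The base sets used for these three cycles have size $p_4(n)$, and iterating Gao's product gains less than $4\cdot10^{-4}$. We show that for large cycles better base sets reduce the loss in $\Delta$ to a constant.

\begin{theorem}\label{thm:main}
As $n\to\infty$ through the odd integers, $\Delta(n)\geq\log n-2-o(1)$. The bound is witnessed by an independent set in a strong power of exponent $O(\log^4n)$.
\end{theorem}

\begin{corollary}\label{cor:almost}
As $n\to\infty$ through the odd integers outside a set of density zero,
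\[
\Theta(C_n)\geq\beta(n)+\Bigl(\frac12-o(1)\Bigr)\frac{\log\log n}{\log^2n}.
\]
\end{corollary}

We know of no earlier bound that avoids the $\log\log n$ loss for general $n$. The leading term $\log n$ already follows from~\eqref{eq:classical} and we do not improve it. We also obtain nothing new for $n=2^k+1$ or for any specified small cycle.

\section{Balanced networks and the packing theorem}

A \emph{balanced network} with \emph{load} $\mu>0$ is a nonempty finite simple graph $\Gamma$ with a positive integer \emph{length} $\ell(c)$ at each vertex $c$, such that
\[
\sum_{c'\sim c}2^{\ell(c)+\ell(c')}=\mu\qquad\text{for every }c\in V(\Gamma).
\]
Its \emph{value} $T(\Gamma)$ is twice the average length of a vertex. A vertex $c$ stands for a block of $\ell(c)$ coordinates in a power of $C_n$, and an edge couples two blocks.

\begin{theorem}\label{thm:packing}
Consider a sequence of pairs $(n,\Gamma)$, where $n\to\infty$ is odd and $\Gamma$ is a balanced network. Suppose that
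\begin{enumerate}
\item[(i)] $\Gamma$ has $n^{o(1)}$ vertices;
\item[(ii)] $\ell(c)=(\frac12+o(1))\log n$ uniformly in $c$, and $2^{\ell(c)}$ divides $n-1$ for every $c$;
\item[(iii)] the load is $\mu=(1-\eta)^4(n-1)$, where $n^{-o(1)}\leq\eta\leq\frac12$.
\end{enumerate}
Then $\Delta(n)\geq T(\Gamma)/(1+5\eta)$ for all but finitely many terms of the sequence. The bound is witnessed in the strong power of exponent $\sum_c\ell(c)$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. The theorem reduces our task to finding networks of large value whose load is slightly less than $n$.

\begin{example}
A single edge whose lengths sum to $j$ has load $2^j$ and value $j$. This corresponds to~\eqref{eq:classical} with $d=j$. For load $3\cdot2^j$, take three disjoint edges $x_1y_1,x_2y_2,x_3y_3$ with $\ell(x_i)=a$ and $\ell(y_i)=j+1-a$, where $1<a<j$. Add a vertex of length $j-a$ adjacent to all $x_i$, and a vertex of length $a-1$ adjacent to all $y_i$. This network is balanced and has value $j+\frac12$.
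\end{example}

To pass between cycle lengths we use the following standard fact, which follows from the expansion argument of~\cite{baumert} or from the no-homomorphism lemma~\cite{albertson}.

\begin{lemma}\label{lem:fold}
If $n\geq n'\geq3$ are odd, then $\alpha(C_n^{\boxtimes D})/n^D\geq\alpha(C_{n'}^{\boxtimes D})/(n')^D$ for every $D$. In particular, $n\Delta(n)\geq n'\Delta(n')$.
\end{lemma}

\begin{proof}
A graph homomorphism $C_n\to C_{n'}$ induces one between the $D$th strong powers, and preimages of independent sets are independent. Take the preimage of a uniformly random translate of a maximum independent set.
\end{proof}

\section{Bounds obtained from binary expansions}

For a positive integer $\mu=\sum_{j\geq0}b_j2^{h-j}$, written in binary with $b_0=1$, put
\[
\kappa(\mu)=h-g,\qquad\text{where }g=\frac1\mu\sum_{j\geq0}j\,b_j2^{h-j}.
\]
We have $g<1$, because $\sum_j(j-1)b_j2^{-j}<-1+\sum_{j\geq2}(j-1)2^{-j}=0$. Hence
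\begin{equation}\label{eq:kappa}
\kappa(\mu)>h-1>\log\mu-2.
\end{equation}
We will bound $\Delta(n)$ by $\kappa(\mu)-o(1)$ for an explicit $\mu$ just below $n$; see~\eqref{eq:digits}. Table~\ref{tab:bounds} lists some cases.

\begin{table}[H]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
odd $n$ & new bound & bound from~\eqref{eq:classical} \\
\midrule
$\frac87\cdot2^k+O(1)$ & $k-\frac37-o(1)$ & $k-\log k+O(1)$ \\[3pt]
$\frac43\cdot2^k+O(1)$ & $k-\frac23-o(1)$ & $k-\log k+O(1)$ \\[3pt]
$2^{k+1}-1$ & $k-1-o(1)$ & $k-\log k+O(1)$ \\[3pt]
almost all $n$ & $\log n-2-o(1)$ & $\log n-(1+o(1))\log\log n$ \\
\bottomrule
\end{tabular}
\caption{Asymptotic lower bounds on $\Delta(n)=1/(n-2\Theta(C_n))$. For comparison, the Lov\'asz bound is $\Delta(n)\leq(4/\pi^2+o(1))n$.}
\label{tab:bounds}
\end{table}

\subsection*{The networks}

\begin{lemma}\label{lem:network}
Let $\mu=\sum_{j=0}^Jb_j2^{h-j}$ with $b_j\in\{0,1\}$ and $b_0=1$, and let $R$ be an integer with $1\leq J\leq R$ and $R+J<\lfloor h/2\rfloor$. There is a balanced network with load $\mu$ and value at least $\kappa(\mu)-2J/R$. It has at most $2^{J+2}(R+1)$ vertices, and all its lengths are within $R+J+1$ of $h/2$.
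\end{lemma}

\begin{proof}
Let $m=\lfloor h/2\rfloor$ and $t=\mu/2^{h-J}<2^{J+1}$. For $1\leq i\leq R$ take a vertex $x_i$ of length $m+i$ and a vertex $y_i$ of length $h-m-i$. Join $x_i$ to $y_{i+j}$ whenever $b_j=1$ and $i+j\leq R$. Such an edge contributes $2^{h-j}$ to the load at both of its ends.

The load at each vertex $c$ now falls short of $\mu$ by $e(c)2^{h-J}$ for some integer $e(c)\geq0$. A digit $b_j=1$ is missing at exactly $j$ of the $x_i$ and at exactly $j$ of the $y_i$. Thus
\[
\sum_ie(x_i)=\sum_ie(y_i)=gt.
\]
Take $t$ disjoint copies of this graph. For each original vertex $c$ add $e(c)$ new vertices of length $h-J-\ell(c)$, each adjacent to all $t$ copies of $c$. Now every vertex has load $\mu$. There are $2t(R+g)$ vertices, and the lengths are positive and in the stated range.

The copies have total length $tRh$. Since $\ell(x_i)\leq m+R$ and $\ell(y_i)\leq h-m$, the new vertices have total length at least $gt(h-R-2J)$. So the value is at least
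\[
\frac{Rh+g(h-R-2J)}{R+g}=h-\frac{g(R+2J)}{R+g}\geq h-g-\frac{2J}R.\qedhere
\]
\end{proof}

No balanced network with load $\mu$ has value greater than $\kappa(\mu)$. Indeed, by double counting, the value is the average over $c$ of $\mu^{-1}\sum_{c'\sim c}(\ell(c)+\ell(c'))2^{\ell(c)+\ell(c')}$. Among all ways of writing $\mu$ as a sum of powers $2^a$, the binary expansion maximises $\sum a2^a$, since merging two equal powers increases this sum.

\subsection*{All large odd cycles}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n$ be large, and put $k=\lfloor\log n\rfloor$, $J=\lceil2\log k\rceil$ and $R=\lfloor k/\log k\rfloor$. Let $n'-1$ be the largest multiple of $2^{k-J}$ below $n$, and let
\[
\mu=n'-1-2^{k-J}.
\]
Then $n'/n=1-O(k^{-2})$, and $\mu=(1-\eta)^4(n'-1)$ with $\eta$ of order exactly $k^{-2}$. The leading binary digit of $\mu$ has position $h\in\{k-1,k\}$, and $2^{h-J}$ divides $\mu$.

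Lemma~\ref{lem:network} gives a network $\Gamma$ with load $\mu$ and $O(k^3)$ vertices. All its lengths are $k/2+o(k)$, so they are at most $k-J$, and their sum is $O(k^4)$. Therefore the pairs $(n',\Gamma)$ satisfy the hypotheses of Theorem~\ref{thm:packing}. Together with Lemma~\ref{lem:fold} this gives
\begin{equation}\label{eq:digits}
\Delta(n)\geq\frac{n'}n\cdot\frac{\kappa(\mu)-2J/R}{1+5\eta}=\kappa(\mu)-O\Bigl(\frac{\log^2k}k\Bigr).
\end{equation}
Now apply~\eqref{eq:kappa}, noting that $\log\mu=\log n-o(1)$.
\end{proof}

\subsection*{Comparison for almost all odd cycles}

\begin{proof}[Proof of Corollary~\ref{cor:almost}]
Let $k=\lfloor\log n\rfloor$, so that $d\leq k$ in~\eqref{eq:classical}. With $y_d=s_d/n$ we have
\[
p_d(n)=\Bigl(\frac n2\Bigr)^d\Bigl(1-\frac{1+y_d+\dots+y_d^{d-1}}n\Bigr).
\]
By Bernoulli's inequality, $n/2-p_d(n)^{1/d}$ is at least $1/(2d)$, and at least $(1+y_d)/(2d)$ if $d\geq2$.

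Put $j=\lfloor\log k-3\log\log k\rfloor$. As $n$ ranges over the odd integers between $2^k$ and $2^{k+1}$, the residue $s_{k-j}$ is uniformly distributed over the even residues modulo $2^{k-j}$. So $s_{k-j}\geq2^{k-j}/\log k$ for all but a fraction $O(1/\log k)$ of them. For these $n$ and for $d>k-j$ we get $y_d\geq y_{k-j}\geq(\log^2k)/(2k)$. Hence, for large $k$,
\[
\frac d{1+y_d}\leq k-\frac{\log^2k}4\leq k-j.
\]
Together with the bound $1/(2d)$ for $d\leq k-j$, this shows that $n/2-\beta(n)\geq1/(2(k-j))$. By Theorem~\ref{thm:main},
\[
\Theta(C_n)-\beta(n)\geq\frac1{2(k-j)}-\frac1{2(k-3)}=(1-o(1))\frac{\log k}{2k^2}.\qedhere
\]
\end{proof}

\section{Proof of the packing theorem}\label{sec:proof}

The \emph{fraction graph} $E_{n/q}$ has vertex set $\mathbb Z_n$, with distinct vertices adjacent when their cyclic distance is less than $q$. We construct a lattice, round it to an independent set in a product of fraction graphs, and pull that set back to a power of $C_n$.

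These steps have precedents. The linear map used for the pullback comes from~\cite{baumert}, and the base set for $C_{13}$ in~\cite{itty} is also a pullback under a linear map. The coupling along a single edge is modelled on the two-factor packings of Hales~\cite{hales}. Lattices and a sign argument for their minimum distance are used in~\cite{group}. Shifting, rounding and deleting points was used for $C_7$ by Polak and Schrijver~\cite{polsch}, and a refined rounding was used for $C_{15}$ in~\cite{deboer}. The main difference from~\cite{group} is that our lattice need not be a packing of unit cubes. We arrange that any overlap of two cubes is very thin in \emph{two} directions, so that few overlaps survive rounding.

All estimates below hold sufficiently far along the sequence. We write $\tO(f)$ for a quantity of absolute value at most $n^{o(1)}f$, uniformly in all indices, and apply this notation entrywise to vectors and matrices. Put $N=|V(\Gamma)|$, $\nu=n-1$ and $\lambda=1-\eta$.

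\subsection*{A real matrix from the network}

Choose a skew-symmetric matrix $S$, indexed by $V(\Gamma)$, with $|S_{cc'}|=2^{\ell(c)+\ell(c')}/\mu$ on edges and $S_{cc'}=0$ elsewhere. Since $\Gamma$ is balanced, $\sum_{c'}|S_{cc'}|=1$ for every $c$. Let $\gamma=n^{-o(1)}$ be the least nonzero $|S_{cc'}|$. Every entry of $S$ is an integer multiple of $\gamma$.

Let $U=V(\Gamma)\times\{1,2,3\}$ and $d=|U|=3N$. Write $\ell(c)=a_{c,1}+a_{c,2}+a_{c,3}$ with integer parts differing by at most one. For $i\in U$ the number $q_i=2^{a_i}=n^{1/6+o(1)}$ divides $\nu$. Let $Q$ be the diagonal matrix with entries $q_i$, and let $q=\max_iq_i$.

Define a $U\times U$ matrix $F$ by
\[
F_{(c,2),(c,1)}=F_{(c,3),(c,2)}=1,\qquad F_{(c,1),(c',3)}=S_{cc'},
\]
with all other entries zero. In each row and each column of $F$ the absolute values sum to~$1$. We draw an arc $i\to j$ when $F_{ji}\neq0$. Put
\[
W=\lambda Q^{-1}F,\qquad B=I-W,\qquad M=B^{-1}=\sum_{r\geq0}W^r.
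\]
The series converges because $W$ has operator norm $\tO(n^{-1/6})$ on $\ell_\infty$.

A closed directed walk in $U$ of length $3r$ projects to a closed walk of length $r$ in $\Gamma$, and no other lengths occur. Since $\Gamma$ has no loops, every nontrivial closed walk in $U$ has length $6$ or at least $9$. Those of length $6$ run around the hexagon $\{c,c'\}\times\{1,2,3\}$ of an edge $cc'$. The product of the entries of $W$ around this hexagon is
\[
\frac{\lambda^6S_{cc'}S_{c'c}}{2^{\ell(c)+\ell(c')}}=-\frac{\lambda^6|S_{cc'}|}\mu=-\frac{\lambda^2|S_{cc'}|}\nu.
\]
Summing over the hexagons through a vertex $i$, or through an arc $i\to j$, gives
\begin{equation}\label{eq:hex}
(W^6)_{ii}=-\lambda^2/\nu,\qquad W_{ji}(W^5)_{ij}=-\lambda^2|F_{ji}|/\nu.
\end{equation}
Consequently
\begin{equation}\label{eq:M}
M_{ii}=1-\frac{\lambda^2}\nu+\tO(n^{-3/2}),\qquad
M_{ij}=-\sgn(F_{ji})\frac{\lambda q_j}\nu+\tO(n^{-4/3})\quad(i\to j).
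\end{equation}

\subsection*{An integer matrix}

We now choose an integer matrix $A$ so as to control the error
\[
Z=nM-AQ.
\]
First set $A_{ii}=\nu/q_i$, and set $A_{ij}=-\sgn(F_{ji})$ for every arc $i\to j$. By~\eqref{eq:M},
\begin{equation}\label{eq:Z}
Z_{ii}=1-\lambda^2+\tO(n^{-1/2}),\qquad
Z_{ij}=\sgn(F_{ji})\,\eta q_j+\tO(n^{-1/3})\quad(i\to j).
\end{equation}

Let $i=(c,r)$. We say that $j$ is \emph{ahead of} $i$, with sign $\pi_{ij}$, in the following two cases:
\begin{itemize}
\item $j=(c,r')$ with $r'>r$, and then $\pi_{ij}=1$;
\item $j=(c',1)$ or $j=(c',2)$ with $c'\sim c$, and then $\pi_{ij}=\sgn(S_{c'c})$.
\end{itemize}
If $i\to j$, then $j$ is ahead of $i$ and $\pi_{ij}=\sgn(F_{ji})$. For each entry of $A$ not yet defined, put
\[
Y_{ij}=\begin{cases}
q\,\pi_{ij}&\text{if $j$ is ahead of $i$},\\
-(4dq/\gamma)\,S_{cc'}&\text{if $j=(c',3)$ with $c'\sim c$},\\
0&\text{otherwise},
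\end{cases}
\]
and choose the integer $A_{ij}$ so that $|Z_{ij}-Y_{ij}|\leq q/2$. This is possible because changing $A_{ij}$ by one changes $Z_{ij}$ by $q_j$.

We have $Z=\tO(n^{1/6})$. Hence $WZ$ and $ZW$ are $\tO(1)$, and $WZW=\tO(n^{-1/6})$. The diagonals of $WZ$ and $ZW$ involve only the entries of $Z$ on arcs, so~\eqref{eq:Z} gives
\begin{equation}\label{eq:WZ}
(WZ)_{ii}=\lambda\eta+\tO(n^{-1/2}),\qquad (ZW)_{ii}=\lambda\eta+\tO(n^{-1/2}).
\end{equation}
It follows that the matrix $H=BZB=Z-WZ-ZW+WZW$ has three properties.
\begin{enumerate}
\item[(a)] $H_{ii}=1-\lambda^2-2\lambda\eta+\tO(n^{-1/6})=\eta^2+\tO(n^{-1/6})\geq\eta^2/2$.
\item[(b)] If $j$ is ahead of $i$, then $\pi_{ij}H_{ij}>0$. Indeed, $\pi_{ij}Z_{ij}\geq n^{1/6-o(1)}$ and $H=Z+\tO(1)$.
\item[(c)] If $u\in\{0,\pm1\}^U$, $z=(u_{c,3})_{c\in V(\Gamma)}$ and $i=(c,r)$, then
\[
(Hu)_i\geq-(4dq/\gamma)(Sz)_c-2dq.
\]
Indeed, $H_{ij}$ is within $2q$ of $-(4dq/\gamma)S_{cc'}$ when $j=(c',3)$ with $c'\sim c$, and within $2q$ of zero for every other $j$.
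\end{enumerate}

Next we compute the determinant from $AQ=nM(I-BZ/n)$. By~\eqref{eq:hex},
\[
\ln\det M=\sum_{r\geq1}\frac{\tr W^r}r=-\frac{N\lambda^2}{2\nu}+\tO(n^{-3/2}).
\]
By~\eqref{eq:Z} and~\eqref{eq:WZ}, $\tr(BZ)=d(1-\lambda^2-\lambda\eta)+\tO(n^{-1/2})=3N\eta+\tO(n^{-1/2})$. Since $BZ/n=\tO(n^{-5/6})$, the same series gives $\ln\det(I-BZ/n)=-3N\eta/n+\tO(n^{-3/2})$. As $\lambda^2+6\eta=1+4\eta+\eta^2$, we obtain
\begin{equation}\label{eq:det}
\det A=\Bigl(\prod_{i\in U}\frac n{q_i}\Bigr)\exp\Bigl(-\frac{N(1+4\eta+\eta^2)}{2n}+\tO(n^{-3/2})\Bigr).
\end{equation}

\subsection*{Short lattice vectors}

The lattice $\Lambda=nQ^{-1}A^{-1}\mathbb Z^U$ contains $\Lambda_0=nQ^{-1}\mathbb Z^U$ with index $\det A$.

\begin{lemma}\label{lem:short}
If $v\in\Lambda$ is nonzero and $\|v\|_\infty<1$, then $|v_i|\geq1-n^{-4/5}$ for at least two indices $i$.
\end{lemma}

\begin{proof}
The vector $u=AQv/n=(M-Z/n)v$ is integral and nonzero, and $v=Bu+BZv/n$. Using this identity once and then twice, we get
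\begin{equation}\label{eq:v}
v=Bu+\tO(n^{-5/6}),\qquad v=Bu+Hu/n+\tO(n^{-5/3}).
\end{equation}
Since $B^{-1}$ has operator norm $1+o(1)$ on $\ell_\infty$, it follows that $u\in\{0,\pm1\}^U$.

Call $i$ a \emph{source} if $u_i\neq0$ and $u_i(Fu)_i\leq0$. At a source $u_i(Bu)_i\geq1$, so $|v_i|\geq1-n^{-4/5}$. It remains to show that there are at least two sources.

Put $z_c=u_{c,3}$. If $u_{c,r}\neq0$ and $(c,r)$ is not a source, then
\begin{equation}\label{eq:back}
u_{c,r-1}=u_{c,r}\quad\text{if }r\in\{2,3\},\qquad u_{c,1}(Sz)_c\geq\gamma\quad\text{if }r=1.
\end{equation}
In particular, $z_c(Sz)_c\geq\gamma$ whenever $z_c\neq0$ and none of the three indices $(c,r)$ is a source. On the other hand, $S$ is skew-symmetric, so
\begin{equation}\label{eq:skew}
\sum_cz_c(Sz)_c=0.
\end{equation}
If there is no source, this forces $z=0$. Then~\eqref{eq:back} forces $u=0$, a contradiction.

Suppose that $i=(c,r)$ is the only source. Replacing $v$ by $-v$ if necessary, assume $u_i=1$. By~\eqref{eq:back}, $u_{c,r'}\in\{0,1\}$ for all $r'\geq r$, and in particular $z_c\in\{0,1\}$. We claim that $(Hu)_i\geq\eta^2/2$.

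First suppose that $z_{c'}\neq0$ for some $c'\neq c$. Then~\eqref{eq:skew} gives $z_c(Sz)_c\leq-\gamma$. So $z_c=1$ and $(Sz)_c\leq-\gamma$, and (c) gives $(Hu)_i\geq2dq$.

Otherwise $z$ vanishes outside $c$. Then $(Sz)_c=0$, so~\eqref{eq:back} gives $u_{c,r'}=0$ for $r'<r$. For $c'\neq c$ we have $u_{c',3}=0$ and $(Sz)_{c'}=S_{c'c}z_c$. By~\eqref{eq:back}, an entry $u_{c',1}$ or $u_{c',2}$ can be nonzero only if $c'\sim c$, and it then equals $\sgn(S_{c'c})$. Thus every $j\neq i$ with $u_j\neq0$ is ahead of $i$ and has $u_j=\pi_{ij}$. By (a) and (b), $(Hu)_i\geq H_{ii}\geq\eta^2/2$.

This proves the claim. Now~\eqref{eq:v} yields $v_i\geq1+\eta^2/(2n)+\tO(n^{-5/3})>1$, which contradicts $\|v\|_\infty<1$.
\end{proof}

\subsection*{The independent set}

Choose $\xi$ uniformly in the torus $\mathbb R^U/\Lambda_0$, and consider the $\det A$ points of $\xi+\Lambda/\Lambda_0$. For such a point $y$, the number $q_iy_i$ is well defined modulo $n$. Call coordinate $i$ of $y$ \emph{exposed} if $q_iy_i$ is within $qn^{-4/5}$ of an integer. Delete every point with two or more exposed coordinates.

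The coordinates of any one point are independent and uniform, so that point is deleted with probability at most $d^2(2qn^{-4/5})^2=\tO(n^{-19/15})$. Fix $\xi$ for which at most this fraction of the points is deleted. Send each remaining point $y$ to the vertex
\[
\bigl(\lfloor q_iy_i\rfloor\bmod n\bigr)_{i\in U}
\]
of the strong product $P$ of the graphs $E_{n/q_i}$, $i\in U$.

Suppose that two distinct remaining points have equal or adjacent images. Lift them to $y,y'\in\mathbb R^U$ so that $|\lfloor q_iy'_i\rfloor-\lfloor q_iy_i\rfloor|\leq q_i-1$ for every $i$. Then $v=y'-y$ is a nonzero vector of $\Lambda$. If $f_i\in[0,1)$ is the fractional part of $q_iy_i$, we have
\[
-q_i+(1-f_i)\leq q_iv_i<q_i-f_i.
\]
So $\|v\|_\infty<1$, and coordinate $i$ of $y$ is exposed whenever $|v_i|\geq1-n^{-4/5}$. By Lemma~\ref{lem:short} the point $y$ was deleted, a contradiction.

The images are therefore distinct and form an independent set. Let $D=\sum_c\ell(c)=NT(\Gamma)/2$, so that $\prod_iq_i=2^D$. We have $\eta^2\leq\eta/2$, and $\eta/n=n^{-1-o(1)}$ dominates both the error in~\eqref{eq:det} and the deleted fraction. Hence
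\begin{equation}\label{eq:density}
\frac{\alpha(P)}{|V(P)|}\geq2^{-D}\exp\Bigl(-\frac{N(1+5\eta)}{2n}\Bigr).
\end{equation}

Finally, for $2^a\leq n/2$ consider the map $(x_1,\dots,x_a)\mapsto\sum_r2^{r-1}x_r$ from $\mathbb Z_n^a$ to $\mathbb Z_n$. On nonzero vectors in $\{0,\pm1\}^a$ this sum is a nonzero integer of absolute value less than $2^a$. So the map is a graph homomorphism $C_n^{\boxtimes a}\to E_{n/2^a}$, and its fibres have equal size. Taking the product of these maps for $a=a_i$, $i\in U$, we pull~\eqref{eq:density} back to an independent set of the same density in $C_n^{\boxtimes D}$. Thus
\[
\Theta(C_n)\geq\alpha(C_n^{\boxtimes D})^{1/D}\geq\frac n2\exp\Bigl(-\frac{1+5\eta}{nT(\Gamma)}\Bigr)\geq\frac n2-\frac{1+5\eta}{2T(\Gamma)}.
\]
This proves Theorem~\ref{thm:packing}.\qed

\end{document}
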